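# A Short Proof of the Hierarchy Theorem for Feasibly Iterated Learning Functionals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Case, Kötzing and Paddock studied learners that run a succession of polynomial-time trials and count these trials down from an ordinal notation. Their main theorem says that learning power increases strictly at every limit ordinal. Its proof builds a function out of a given learner's outputs on that same function, and then has to show that this definition is not circular. We give a short proof in which the separating functions are written down without reference to any learner. Each of them lists a greedily chosen descending sequence of ordinals, followed by one bit. The greedy sequence dominates every feasible count down from the smaller ordinal, so such a count down ends before the bit can be read. The proof covers all notation systems of the original theorem and uses fewer of their properties.

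## 1 Introduction and Motivation

A *feasible learning functional* queries an unknown function and, within polynomial time, conjectures a program for it. Polynomial time is meant here in the sense of the basic feasible functionals [Meh76, KC96]. One can iterate such a functional, allowing more time for each successive trial, but some device is then needed to limit the number of trials.

Ordinals provide one. Every ordinal has the form $\lambda+n$, where $n$ is finite and $\lambda$ is a *non-successor*, that is, zero or a limit ordinal. A counter showing $\lambda+n$ can be lowered at most $n$ times without falling below $\lambda$. When it does fall below, its owner may choose a new finite part. Freivalds and Smith [FS93] used ordinal counters to bound mind changes (see also [ACJS04]). Case, Kötzing and Paddock [CKP07] used feasibly computed ones to bound trials, and obtained a learning class $\mathrm{Itr}_u\mathrm{BffFin}$ for each notation $u$. Their main theorem [CKP07, Theorem 17] states that these classes increase strictly along the non-successors.

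We know of no earlier proof other than theirs. Our comparison is with the proceedings version, which refers to [CPK07] for omitted details. It constructs a function $f$ by simultaneous recursion from the counter values that a hypothetical learner produces on $f$ itself. To show that $f$ is well defined, it introduces request-bounding second-order polynomials and maintains seven induction invariants. It also works with a normal form for counters and an extra assumption on the lengths of notations.

The proof below needs none of these. Instead of asking which ordinal the learner will name next, we take the largest non-successor that has a short enough notation. The functions then do not depend on the learner, so there is no circularity to exclude. Their values are also short, so second-order time bounds become ordinary polynomials. What remains is a one-line numerical estimate and an induction with a single invariant.

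Several ingredients are borrowed. From [CKP07] come the storage of descending non-successors at widely spaced arguments, the use of the counter's finite part to wait for the next of them, and the change of a last value that the weaker learner does not see. Choosing the largest smaller ordinal of bounded size is an idea from the theory of subrecursive hierarchies; see Buchholz, Cichon and Weiermann [BCW94]. Schmitz [Sch14, Section 3.3] uses it to find the longest descending sequences of controlled size. We need no theorem from these works.

Sections 2 and 3 fix the definitions. Section 4 proves the hierarchy theorem (Theorem 4). Section 5 reads off a runtime lower bound from the same functions.

## 2 Mathematical Preliminaries

The machine model is that of [CKP07]. Each $x\in\mathbb N=\{0,1,2,\dots\}$ is identified with the $x$-th binary string in length-lexicographic order. We write $0^t$ for the string of $t$ zeros, so $0^0$ is the empty string. The size $|x|$ is the length of $x$, except that the empty string has size $1$. Thus $x<2^{|x|+1}$. The symbol $\subset$ denotes proper inclusion. For $f:\mathbb N\to\mathbb N$, put
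$$|f|(j)=\max\{|f(x)| : |x|\le j\},\qquad\text{where }\max\emptyset=0.$$

A *second-order polynomial* $\mathbf q(g,y)$ is an expression built from natural numbers and the variable $y$ by addition, multiplication and application of the function variable $g$. Its value is monotone in both arguments when $g$ ranges over non-decreasing functions.

A functional $F$ is *basic feasible* if, for some such $\mathbf q$, a deterministic oracle Turing machine computes $F(f,x)$ within $\mathbf q(|f|,|x|)$ steps for all $f$ and $x$. The machine has to write each query on its query tape, so querying $0^j$ takes at least $j$ steps. An answer is charged at its size.

Let $\varphi$ be the Turing machine programming system of [RC94], and let $\langle\cdot\rangle$ be a coding of finite sequences with polynomial-time encoding and decoding. There is a linear-time function $\mathrm{smn}$ with $\varphi_{\mathrm{smn}(e,x)}(y)=\varphi_e(x,y)$ for all $e,x,y$ [RC94, Theorem 4.7(b)]. Taking $e$ to be a table look-up program gives a polynomial-time function $\mathrm{tab}$ such that
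$$\varphi_{\mathrm{tab}\langle y_0,\dots,y_t\rangle}(x)=\begin{cases}y_j,&\text{if }x=0^j\text{ with }j\le t;\\ 0,&\text{otherwise.}\end{cases}$$
This is the only result we quote.

## 3 Feasible Ordinal Notations

**Assumption 1.** Throughout, $S\subseteq\mathbb N$ is a set of *notations*, in one-to-one correspondence with an infinite initial segment of the ordinals that is closed under addition. We write $<_S$ for the induced order. The following are computable in polynomial time:

(a) the notation $\underline n$ for a given natural number $n$;

(b) the notation $w+_Sw'$ for the sum of the ordinals named by $w$ and $w'$;

(c) the notation $l_S(w)$ for $\lambda$ and the number $n_S(w)=n$, where $w$ names $\lambda+n$ with $\lambda$ a non-successor and $n$ finite.

On arguments that are not notations, the algorithms in (b) and (c) return arbitrary values within the same time bounds.

The theorem of [CKP07] concerns univalent, feasibly related feasible systems of notations. Every such system satisfies Assumption 1 by definition: (a)–(c) are items (h), (f) and (i) of [CKP07, Definition 2].

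Exactly $n+1$ ordinals lie between $\lambda$ and $\lambda+n$ inclusive. Hence
$$w_0>_Sw_1>_S\dots>_Sw_j\ \text{ and }\ j>n_S(w_0)\quad\Longrightarrow\quad w_j<_Sl_S(w_0).\tag{1}$$

## 4 The Hierarchy at Limit Ordinals

**Definition 2** ([CKP07, Definition 11])**.** Let $u\in S$. A class $\mathcal C$ of functions belongs to $\mathrm{Itr}_u\mathrm{BffFin}$ if there are basic feasible functionals $H$ and $F$ such that each $f\in\mathcal C$ has a $k\in\mathbb N$ with

(a) $F(f,0^t)<_Su$ for all $t<k$;

(b) $F(f,0^{t+1})<_SF(f,0^t)$ for all $t<k$;

(c) $F(f,0^k)=\underline 0$;

(d) $\varphi_{H(f,0^k)}=f$.

We call $k$ the *final trial* on $f$. By (b) and (c), it is the least $t$ with $F(f,0^t)=\underline0$.

For completeness we first recall that successor steps add no power. The statement and the shifting argument are from [CKP07, Theorem 14]. They are not used in the proof of Theorem 4.

**Theorem 3.** For every $u\in S$, $\ \mathrm{Itr}_u\mathrm{BffFin}=\mathrm{Itr}_{u+_S\underline1}\mathrm{BffFin}$.

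*Proof.* The inclusion from left to right is clear. Conversely, take a witness $(H,F)$ for $u+_S\underline 1$. If $F(f,0^0)=\underline0$, leave its behavior on $f$ unchanged. Otherwise run trial $t+1$ in place of trial $t$. All counter values up to the final trial are then $<_SF(f,0^0)\le_Su$. □

We now come to the main theorem.

**Theorem 4** ([CKP07, Theorem 17])**.** If $u<_Sv$ are notations for non-successors, then
$$\mathrm{Itr}_u\mathrm{BffFin}\subset\mathrm{Itr}_v\mathrm{BffFin}.$$

*Proof.* Every witness for $u$ is a witness for $v$, so it suffices to give a separating class.

For each integer $a\ge\max(2,|u|,|\underline0|)$ we define two sequences, leaving their dependence on $a$ implicit. The first is
$$T_0=a,\qquad T_{i+1}=2^{T_i}.$$
The second starts with $r_0=u$. As long as $r_i\neq\underline0$, let $r_{i+1}$ be the $<_S$-largest element of
$$\{\,r\in S : r\text{ names a non-successor},\ \ r<_Sr_i,\ \ |r|\le T_{i+1}\,\}.\tag{2}$$
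This set is finite and contains $\underline0$, so it has a largest element. The $r_i$ descend, so the sequence ends with some $r_m=\underline 0$. (If $u=\underline0$, then $m=0$.)

For each of the numbers $b=0,1$, define
$$f_{a,b}(x)=\begin{cases}0^a,&\text{if }x=0^0;\\ r_i,&\text{if }x=0^{T_i}\text{ with }i\le m;\\ b,&\text{if }x=0^{T_{m+1}};\\ 0,&\text{otherwise.}\end{cases}$$
Let $\mathcal C$ be the class of all $f_{a,b}$. These functions have finite support, so they are computable. They satisfy
$$|f_{a,b}(x)|\le\max(a,|x|)\quad\text{for all }x.\tag{3}$$

**Claim 1.** $\mathcal C\in\mathrm{Itr}_v\mathrm{BffFin}$.

*Proof (of claim).* On input $(f,0^t)$, put $a=|f(0^0)|$ and compute $T_0,T_1,\dots$ until the least $i$ with $t\le T_{i+1}$ is found. Let
$$F(f,0^t)=f(0^{T_i})+_S\underline{T_{i+1}-t},\qquad H(f,0^t)=\mathrm{tab}\langle f(0^0),f(0^1),\dots,f(0^t)\rangle .$$
Either $i=0$ or $T_i<t$. Hence $i\le T_i\le a+t$, and each of $T_0,\dots,T_{i+1}$ has size at most $a+t$. So, for every $f$, both functionals run in time polynomial in $a+t+|f|(a+t)$. Since $a\le|f|(1)$, they are basic feasible.

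On $f_{a,b}$, the counter starts at $u+_S\underline{T_1}$. This is $<_Sv$, because $v$ names a limit ordinal and $u<_Sv$. While $i$ stays fixed, the counter falls by one per trial, reaching $r_i$ at trial $T_{i+1}$. If $i<m$, its next value is $r_{i+1}$ plus a natural number. This is $<_Sr_i$, because $r_i$ names a limit ordinal and $r_{i+1}<_Sr_i$.

The counter therefore descends strictly until it reaches $r_m=\underline0$ at trial $T_{m+1}$. In that trial the table read by $H$ covers the support of $f_{a,b}$, so $H$ outputs a correct program. □ (of claim)

**Claim 2.** $\mathcal C\notin\mathrm{Itr}_u\mathrm{BffFin}$.

*Proof (of claim).* Suppose that $(H,F)$ is a witness, and let $\mathbf q$ bound the runtimes of both functionals.

*Polynomial bounds.* Let $s\ge a$ and $t\le s$. By (3), $|f_{a,0}|(j)\le s+j$ for all $j$. So both runtimes on $(f_{a,0},0^t)$ are at most $\mathbf q(j\mapsto s+j,\ s)$, which is an ordinary polynomial in $s$ that does not depend on $a$. In particular, the output $w=F(f_{a,0},0^s)$ has size polynomial in $s$. By Assumption 1(c), so do $l_S(w)$ and $s+n_S(w)$. Thus there is an integer $c\ge1$ such that, for every $a$ as above and every $s\ge a$:

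(i) for all $t\le s$, both $F$ and $H$ take fewer than $s^c$ steps on $(f_{a,0},0^t)$;

(ii) the output $w=F(f_{a,0},0^s)$ satisfies $|l_S(w)|\le s^c$ and $s+n_S(w)<2^{s^c}$.

Fix $a>c$ large enough that $f=f_{a,0}$ is defined and $a^{c+1}\le2^a$. We will inspect the counter at the trials
$$s_0=a,\qquad s_{i+1}=2^{s_i^c}.$$
For all $i$,
$$s_i^{c+1}\le T_{i+1}.\tag{4}$$
This holds for $i=0$ by the choice of $a$. If it holds for $i$, then, since $s_i\ge c+1$,
$$s_{i+1}^{c+1}=2^{(c+1)s_i^c}\le2^{s_i^{c+1}}\le2^{T_{i+1}}=T_{i+2}.$$

*The greedy sequence dominates the counter.* Let $k$ be the final trial on $f$. We show by induction that, for all $i\le m$,
$$s_i<k\quad\Longrightarrow\quad F(f,0^{s_i})<_Sr_i.\tag{5}$$
For $i=0$ this is Definition 2(a). Now let $i<m$ and $s_{i+1}<k$, and put $w=F(f,0^{s_i})$. By the induction hypothesis, $l_S(w)\le_Sw<_Sr_i$. By (ii) and (4), $|l_S(w)|\le T_{i+1}$. So $l_S(w)$ belongs to the set (2), whose largest element is $r_{i+1}$.

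Between trials $s_i$ and $s_{i+1}$ the counter falls $s_{i+1}-s_i$ times, and this number exceeds $n_S(w)$ by (ii). Hence (1) gives
$$F(f,0^{s_{i+1}})<_Sl_S(w)\le_Sr_{i+1},$$
which proves (5).

*The last bit is never read.* Nothing lies below $r_m=\underline0$, so (5) forces $k\le s_m$. By (i) and (4), each computation of $F$ or $H$ on $(f,0^t)$ with $t\le k$ takes fewer than $T_{m+1}$ steps. None of them can query $0^{T_{m+1}}$, which is the only argument at which $f_{a,0}$ and $f_{a,1}$ differ. The learner therefore has the same final trial and outputs the same program on these two different functions. This contradicts Definition 2(d). □ (of claim) □ (of theorem)

Theorems 3 and 4 together determine all inclusions: for $u,v\in S$, we have $\mathrm{Itr}_u\mathrm{BffFin}\subseteq\mathrm{Itr}_v\mathrm{BffFin}$ if and only if $l_S(u)\le_Sl_S(v)$.

## 5 A Lower Bound on Runtime

For a subclass of their separating class at $\omega\cdot n$, Case, Kötzing and Paddock give a runtime lower bound with $n$ nested exponentials [CKP07, Theorem 21]. Our class has a bound of the same kind.

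**Corollary 5.** Let $n\ge1$, let $u,v\in S$ name $\omega\cdot(n-1)$ and $\omega\cdot n$, and let $\mathcal C\in\mathrm{Itr}_v\mathrm{BffFin}$ be the class constructed above. Suppose an oracle Turing machine outputs a correct program for each $f\in\mathcal C$. Then, for all but finitely many $f\in\mathcal C$, its runtime on $f$ is at least the result of applying $x\mapsto2^x$ to $|f|(1)$ a total of $n$ times.

*Proof.* For large $a$, the notations for $0,\omega,\dots,\omega\cdot(n-1)$ all have size at most $a$. The greedy sequence then visits each of them, so $m=n-1$. On either of $f_{a,0}$ and $f_{a,1}$ the machine must query $0^{T_n}$, since otherwise it would give the same output on both. This takes at least $T_n$ steps, and $T_0=a=|f_{a,b}|(1)$. □

## 6 Conclusions

The strict hierarchy comes from comparing two rates of growth. By (4), one extra exponential at the start keeps the iterates of $x\mapsto2^x$ ahead of those of $x\mapsto2^{x^c}$ forever. One extra copy of $\omega$ in the counter pays for that exponential. The greedy choice (2) turns this comparison into a separation, regardless of how the system assigns short notations to large ordinals.

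The argument does not use feasible comparison of notations, fundamental sequences, multiplication of notations, or the length condition of [CKP07, Assumption 10]. The hierarchy theorem therefore holds without these hypotheses.
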